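# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF RANDOMIZED GCV AND $C_L$ IN RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

Girard (1991) proved that generalized cross-validation (GCV) and Mallows' $C_L$ remain asymptotically optimal in ridge regression when the trace of the smoothing matrix is replaced by a single random quadratic form. His proof for GCV builds on the analysis of Stein estimates by Li (1985, 1986). We give a short, self-contained proof under the same assumptions. It uses no Stein estimate and no preliminary consistency theorem, and its only maximal inequality is Kolmogorov's. The argument also covers exact GCV and, with one modification, Hutchinson's random signs.

*AMS subject classifications.* Primary 62G05; secondary 62J07, 65C05.

*Key words and phrases.* GCV, $C_L$, ridge regression, randomized trace, asymptotic optimality, Kolmogorov's inequality.

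## 1. Introduction.

Consider $n$ observations

$$\mathbf y=\mathbf f+\mathbf e,\qquad \mathbf f=X\mathbf g,\qquad \mathbf e\sim\mathcal N(0,\sigma^2I),$$

with a known $n\times p$ matrix $X$, an unknown deterministic vector $\mathbf g$ and a fixed $\sigma>0$. Dependence on $n$ is suppressed in the notation. Let $\mathbf w\sim\mathcal N(0,I)$ be a second random vector in $\mathbb R^n$. Nothing is assumed about the joint law of $\mathbf e$ and $\mathbf w$.

The ridge estimate of $\mathbf f$ is $M(h)\mathbf y$, with loss $L(h)$, where

$$M(h)=X(X^tX+hI)^{-1}X^t,\qquad L(h)=n^{-1}\|\mathbf f-M(h)\mathbf y\|^2 .$$

Put $A(h)=I-M(h)$. To select $h$, both $C_L$ [Mallows (1973)] and GCV [Craven and Wahba (1979)] need $\operatorname{tr}M(h)$, which can be costly to compute. The randomized criteria of Girard (1989, 1991) avoid it:

$$\mathrm{RCL}(h)=n^{-1}\|A(h)\mathbf y\|^2+2\sigma^2n^{-1}\langle\mathbf w,M(h)\mathbf w\rangle,\qquad 
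\mathrm{RGCV}(h)=\frac{n^{-1}\|A(h)\mathbf y\|^2}{[n^{-1}\langle\mathbf w,A(h)\mathbf w\rangle]^2}.$$

All these functions extend continuously to $0\le h\le\infty$ [for RGCV, see (3.1)]. We work on this interval, so that minimizers exist. A criterion is *asymptotically optimal* (a.o.) if every measurable choice $\hat h$ of its minimizer satisfies

$$L(\hat h)\big/\inf_h L(h)\to1\quad\text{in probability.}$$

Li (1986) established this property for $C_L$ and GCV, and Girard (1991) for their randomized versions $\mathrm{RC}_L$ and RGCV. The result for RGCV is the difficult one. Girard's proof, the only one we know, passes through a nonlinear Stein estimate and exact and randomized estimates of its risk. It first derives the consistency of RGCV by comparison with exact GCV, and then compares the Stein and ridge losses. It draws on both papers of Li, and for one step on a personal communication [see Girard (1991), Remark 3.2].

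Among later works, Kneip (1994) treats $C_L$ for general ordered smoothers by chaining; see also Künzel, Pollard and Yang (2014). Girard (1998) compares the limit laws of the excess errors of GCV and RGCV in nonparametric regression. Jahn and Kirilin (2025) analyze exact GCV without Stein estimates, but for spectral cut-off, up to constant factors, and with at most half of the components retained.

Our goal is a direct proof of Girard's theorems, with no restriction on $h$. One elementary lemma controls the random sums and settles $\mathrm{RC}_L$ (Section 2). For RGCV (Section 3), the obstacle is that the numerator and denominator can both degenerate as $h\to0$. We bound $\mathrm{RGCV}^{-1/2}$, up to a negligible term, by a *monotone* function of $h$. All small $h$ are then excluded by Chebyshev's inequality at one deterministic point. This is the main simplification; an algebraic expansion handles the remaining $h$.

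The assumptions are those of Girard (1991). Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $XX^t$.

$$\text{(A.1)}\qquad \inf_h nEL(h)\to\infty .$$

$$\text{(A.2)}\qquad \Big(n^{-1}\sum_{i>k}\lambda_i\Big)^2\Big/\Big(n^{-1}\sum_{i>k}\lambda_i^2\Big)\to0\quad\text{whenever }k/n\to0 .$$

$$\text{(A.3)}\qquad \inf_h EL(h)\to0 .$$

In (A.2), $0/0$ may be read as $0$.

## 2. Optimality of $\mathrm{RC}_L$.

By rescaling and a deterministic rotation, we may assume that $\sigma=1$ and that $M$ and $A$ are diagonal, with entries

$$m_i(h)=\frac{\lambda_i}{\lambda_i+h},\qquad a_i(h)=\frac{h}{\lambda_i+h}.$$

Each of $\mathbf e$ and $\mathbf w$ is then standard normal. Omitting the argument $h$, write

$$T=\sum m_i,\qquad V=\sum m_i^2,\qquad R=nEL=\|A\mathbf f\|^2+V,\qquad r=\min_hR .$$

Thus (A.1) says that $r\to\infty$, and (A.3) that $r/n\to0$. For a random function $Z$ of $h$, the notation $Z=o_P(R)$ always means that $\sup_h|Z(h)|/R(h)\to0$ in probability.

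Call a set $\mathcal C\subset\mathbb R^n$ *nested* if any two of its members can be labelled $\mathbf c,\mathbf d$ so that $c_i=u_id_i$ for some monotone sequence $u_1,\dots,u_n$ in $[0,1]$. The next lemma is an elementary relative of the bounds for ordered processes in Golubev [(2010), Lemma 2]. The reduction of monotone weights to maxima of partial sums goes back, in this context, to Speckman (1985) and Li (1985, 1986).

**LEMMA 2.1.** *Let $\mathcal C$ be a deterministic nested set, and let $\xi_1,\dots,\xi_n$ be independent, with mean $0$ and variance at most $2$. For all $\eta,x>0$,*

$$P\Big\{\sup_{\mathbf c\in\mathcal C}\big(|\langle\mathbf c,\boldsymbol\xi\rangle|-\eta\|\mathbf c\|^2\big)>x\Big\}\le\frac{32}{\eta x}.$$

*In particular, for fixed $\eta$, we have $|\langle\mathbf c,\boldsymbol\xi\rangle|\le\eta\|\mathbf c\|^2+O_P(1)$ uniformly on $\mathcal C$.*

**PROOF.** By exhausting a countable dense subset, we may take $\mathcal C$ finite. Split it into the sets

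$$\mathcal C_j=\{\mathbf c\in\mathcal C:\ 2^jx\le x+\eta\|\mathbf c\|^2<2^{j+1}x\},\qquad j\ge0 .$$

In a nonempty $\mathcal C_j$, choose $\mathbf d$ of largest norm and put $S_k=\sum_{i\le k}d_i\xi_i$. Every $\mathbf c\in\mathcal C_j$ has the form $c_i=u_id_i$ with $(u_i)$ monotone in $[0,1]$, since the opposite labelling would force $\mathbf c=\mathbf d$. Summation by parts gives

$$|\langle\mathbf c,\boldsymbol\xi\rangle|=\Big|u_nS_n+\sum_{k<n}(u_k-u_{k+1})S_k\Big|\le2\max_k|S_k| .$$

By Kolmogorov's inequality,

$$P\{\max_k|S_k|>s\}\le2\|\mathbf d\|^2/s^2. \tag{2.1}$$

Take $s=2^{j-1}x$ and use $\|\mathbf d\|^2\le2^{j+1}x/\eta$. The probability that $|\langle\mathbf c,\boldsymbol\xi\rangle|>x+\eta\|\mathbf c\|^2$ for some $\mathbf c\in\mathcal C_j$ is then at most $16\cdot2^{-j}/(\eta x)$. Sum over $j$. □

We apply the lemma to the ridge weights and to the rescaled weights

$$b_i(h)=\frac{a_i(h)}{a_n(h)}=\frac{\lambda_n+h}{\lambda_i+h}\le1 .$$

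For $0<h<h'<\infty$, the ratio $q_i=(\lambda_i+h)/(\lambda_i+h')$ is nonincreasing in $i$ and lies in $[h/h',1]$. Moreover,

$$m_i(h')=q_i\,m_i(h),\qquad a_i(h)=\frac{h/h'}{q_i}\,a_i(h'),\qquad b_i(h)=\frac{q_n}{q_i}\,b_i(h').$$

Hence each of the vectors $(m_i)$, $(a_i)$ and $(b_i)$ runs through a nested set. The property is preserved when the coordinates are squared or multiplied by fixed numbers $f_i$. The resulting bounds extend to $h=0,\infty$ by continuity.

**PROPOSITION 2.1.** *Under* (A.1),

$$nL=R+o_P(R), \tag{2.2}$$

$$\|A\mathbf y\|^2=\|\mathbf e\|^2+R-2T+o_P(R), \tag{2.3}$$

$$\langle\mathbf w,M\mathbf w\rangle=T+o_P(R). \tag{2.4}$$

**PROOF.** Since $a_i+m_i=1$, the three remainders are exactly

$$\sum m_i^2(e_i^2-1)-2\sum(a_i-a_i^2)f_ie_i,$$

$$\sum(m_i^2-2m_i)(e_i^2-1)+2\sum a_i^2f_ie_i,$$

$$\sum m_i(w_i^2-1).$$

They are linear combinations of sums $\langle\mathbf c,\boldsymbol\xi\rangle$ as in Lemma 2.1, with $c_i=m_i$, $m_i^2$, $a_if_i$ or $a_i^2f_i$. In each case $\|\mathbf c\|^2\le R$, so

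$$\sup_h|\langle\mathbf c,\boldsymbol\xi\rangle|/R\le\eta+O_P(1)/r .$$

Here $r\to\infty$ and $\eta>0$ is arbitrary. □

By (2.2), a criterion is a.o. as soon as its minimizer satisfies

$$R(\hat h)/r\to1\quad\text{in probability.} \tag{2.5}$$

By (2.3) and (2.4), $n\,\mathrm{RCL}=\|\mathbf e\|^2+R+o_P(R)$. Since $\|\mathbf e\|^2$ does not depend on $h$, (2.5) follows, and we obtain:

**THEOREM 2.1** [Girard (1991), Theorem 2.2]. *If* (A.1) *holds, then $\mathrm{RC}_L$ is a.o.*

## 3. Optimality of RGCV.

Assumption (A.2) enters only through the following lemma. It is a deterministic form of Lemma 3.1 of Li (1986), and we claim no novelty for its proof.

**LEMMA 3.1.** *Assume* (A.2). *For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$ and all $h$,*

$$V\le\delta n\quad\text{implies}\quad T^2\le\varepsilon nV .$$

**PROOF.** Otherwise, along a subsequence of $n$, there are values of $h$ with $V/n\to0$ and $T^2>\varepsilon nV$. By continuity we may take $0<h<\infty$. Let $k$ be the number of eigenvalues exceeding $h$. For $i\le k$ we have $m_i>1/2$, so $k\le4V=o(n)$. For $i>k$ we have $m_i\le\lambda_i/h\le2m_i$. By (A.2),

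$$T\le k+\sum_{i>k}\frac{\lambda_i}{h}\le4V+o(1)\Big(n\sum_{i>k}\frac{\lambda_i^2}{h^2}\Big)^{1/2}\le4V+o(1)(4nV)^{1/2}=o\big((nV)^{1/2}\big),$$

a contradiction. □

From now on, fix $\varepsilon\in(0,1/2]$ and the corresponding $\delta$.

### 3.1. *Exclusion of small $h$.*

Let $B=\operatorname{diag}(b_i)$. Multiplying $A$ by a positive scalar does not change RGCV, so

$$\mathrm{RGCV}^{-1/2}=\frac{\langle\mathbf w,B\mathbf w\rangle}{n^{1/2}\|B\mathbf y\|}. \tag{3.1}$$

As $b_n=1$, this expression is almost surely positive and continuous on $[0,\infty]$. The monotonicity used below is a randomly weighted version of that of $\operatorname{tr}A/(\operatorname{tr}A^2)^{1/2}$, noted in Girard [(1989), Corollary 2.5].

**PROPOSITION 3.1.** *Under* (A.2), *uniformly over the $h$ for which $V(h)>\delta n$,*

$$\mathrm{RGCV}(h)\ge1+\delta/2-o_P(1).$$

**PROOF.** We need only consider those $n$ for which such $h$ exist. Since $V$ decreases continuously to $0$, they all lie below a deterministic $h_1\in(0,\infty)$ with $V(h_1)=\delta n$.

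Put $z_i=y_i/(1+f_i^2)^{1/2}$. These variables are independent, and

$$|z_i|\le|y_i|,\qquad Ez_i^2=1,\qquad \operatorname{var}z_i^2=\frac{2+4f_i^2}{(1+f_i^2)^2}\le2 .$$

We compare (3.1) with

$$\rho(h)=\frac{\langle\mathbf z,B\mathbf z\rangle}{n^{1/2}\|B\mathbf z\|}.$$

This function is nondecreasing. Indeed, with $s_j=\sum z_i^2(\lambda_i+h)^{-j}$ we have $n^{1/2}\rho=s_1s_2^{-1/2}$, whose derivative $(s_1s_3-s_2^2)s_2^{-3/2}$ is nonnegative by the Cauchy–Schwarz inequality.

Fix $\eta\in(0,1)$. Apply Lemma 2.1 to the weights $(b_i)$, once with $\xi_i=w_i^2-1$ and once with $\xi_i=z_i^2-1$. Since $\sum b_i^2\le\operatorname{tr}B$, we get, uniformly in $h$,

$$\langle\mathbf w,B\mathbf w\rangle\le(1+\eta)\operatorname{tr}B+O_P(1)\le\frac{1+\eta}{1-\eta}\langle\mathbf z,B\mathbf z\rangle+O_P(1).$$

Now $\|B\mathbf y\|\ge\|B\mathbf z\|$. Also $\|B\mathbf y\|\ge|y_n|$, and $1/|y_n|=O_P(1)$ because the density of the coordinate $y_n$ is at most $(2\pi)^{-1/2}$. Dividing by $n^{1/2}\|B\mathbf y\|$ and using the monotonicity of $\rho$, we obtain

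$$\sup_{h\le h_1}\mathrm{RGCV}^{-1/2}(h)\le\frac{1+\eta}{1-\eta}\,\rho(h_1)+O_P(n^{-1/2}). \tag{3.2}$$

It remains to evaluate $\rho(h_1)$. Let $\mu=T(h_1)/n\in[0,1]$. At $h_1$, Chebyshev's inequality gives

$$n^{-1}\langle\mathbf z,A\mathbf z\rangle=1-\mu+o_P(1),\qquad n^{-1}\|A\mathbf z\|^2=1-2\mu+\delta+o_P(1).$$

By Lemma 3.1, $\mu^2\le\delta/2$ for large $n$. Therefore

$$\rho^2(h_1)=\frac{(1-\mu)^2}{(1-\mu)^2+\delta-\mu^2}+o_P(1)\le\frac1{1+\delta/2}+o_P(1).$$

Since $\eta$ in (3.2) is arbitrary, the result follows. □

### 3.2. *Comparison with the risk.*

Set

$$t=\frac{\langle\mathbf w,M\mathbf w\rangle}{\|\mathbf w\|^2}\in[0,1],\qquad G=n^{-1}\|\mathbf w\|^4\,\mathrm{RGCV}.$$

Then $G$ has the same minimizers as RGCV, and $(1-t)^2G=\|A\mathbf y\|^2$. This normalization is Girard's. The next expansion is a uniform, randomized counterpart of the comparison of expected GCV with the risk in Craven and Wahba (1979) and Golub, Heath and Wahba (1979).

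**PROPOSITION 3.2.** *Under* (A.1),

$$(1-t)^2\big(G-\|\mathbf e\|^2\big)=R-T^2/n+o_P(R). \tag{3.3}$$

**PROOF.** Both $\|\mathbf e\|^2/\|\mathbf w\|^2$ and $n/\|\mathbf w\|^2$ equal $1+O_P(n^{-1/2})$. Also $n^{-1/2}T\le V^{1/2}\le r^{-1/2}R$. Multiplying (2.4) by these two ratios thus gives

$$t\|\mathbf e\|^2=T+o_P(R),\qquad nt=T+o_P(R).$$

Since $t$ and $T/n$ lie in $[0,1]$, it follows that

$$t^2\|\mathbf e\|^2=tT+o_P(R)=T^2/n+o_P(R).$$

The left side of (3.3) equals $\|A\mathbf y\|^2-\|\mathbf e\|^2+2t\|\mathbf e\|^2-t^2\|\mathbf e\|^2$. Substitute these expansions and (2.3). □

The main theorem now follows.

**THEOREM 3.1** [Girard (1991), Theorem 3.4]. *If* (A.1), (A.2) *and* (A.3) *hold, then RGCV is a.o.*

**PROOF.** Let $\hat h$ minimize RGCV, and let $h^*$ minimize $R$. Since $T(h^*)\le(nr)^{1/2}$ and $r=o(n)$, (2.4) shows that $t(h^*)=o_P(1)$. By (3.3) at $h^*$,

$$G(\hat h)-\|\mathbf e\|^2\le G(h^*)-\|\mathbf e\|^2\le(1+o_P(1))\,r. \tag{3.4}$$

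In particular, $\mathrm{RGCV}(\hat h)=nG(\hat h)/\|\mathbf w\|^4\le1+o_P(1)$. By Proposition 3.1, $V(\hat h)\le\delta n$ with probability tending to $1$. On this event, Lemma 3.1 gives $T^2(\hat h)/n\le\varepsilon R(\hat h)$. Now (3.3) at $\hat h$, together with (3.4) and $0\le(1-t)^2\le1$, yields

$$(1-\varepsilon-o_P(1))\,R(\hat h)\le(1+o_P(1))\,r .$$

As $R(\hat h)\ge r$ and $\varepsilon$ is arbitrarily small, (2.5) holds. □

## 4. Remarks.

**REMARK 4.1.** The law of $\mathbf w$ was used through two facts only: $\|\mathbf w\|^2=n+O_P(n^{1/2})$, and the conclusion of Lemma 2.1 for $\xi_i=w_i^2-1$. Neither involves $\mathbf e$, which is why the two vectors may be arbitrarily dependent. Both facts are trivial when $\mathbf w=(1,\dots,1)$ in the eigenbasis. The criteria are then exact $C_L$ and GCV, so the proof also gives the two optimality theorems of Li (1986).

**REMARK 4.2.** Girard's consistency theorem [Girard (1991), Theorem 3.3] assumes only (A.2) and (A.3), and it follows in the same way. Without (A.1), the proofs of Propositions 2.1 and 3.2 give remainders $o_P(R+n^{1/2})$ in place of $o_P(R)$. Lemma 3.1 and Proposition 3.1 are unchanged. The proof of Theorem 3.1 then gives $R(\hat h)=O_P(r+n^{1/2})=o_P(n)$, whence $L(\hat h)\to0$ in probability.

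**REMARK 4.3.** Hutchinson (1989) replaces the normal vector by a vector $\mathbf v$ of independent symmetric signs in the original coordinates. Girard [(1991), Remark 4.1] left the optimality of this variant open. Theorems 2.1 and 3.1 hold for it as well. To show this we use two classical inequalities, needed only in this remark.

(i) A polynomial $Z$ of degree at most $2$ in independent symmetric signs satisfies $EZ^4\le81(EZ^2)^2$ [Bonami (1970)].

(ii) Suppose that $S_0=0$ and $E(S_l-S_k)^4\le(\sum_{k<i\le l}\alpha_i)^2$ for all $0\le k<l\le n$, with $\alpha_i\ge0$. Then $P\{\max_k|S_k|>s\}\le K(\sum\alpha_i)^2/s^4$ for all $s>0$, where $K$ is an absolute constant [Billingsley (1968), Theorem 12.2].

In the eigenbasis, $\mathbf w=Q\mathbf v$ with $Q$ orthogonal, so $\|\mathbf w\|^2=n$. With $\xi_i=w_i^2-1$ and $C=Q^t\operatorname{diag}(\mathbf c)Q$,

$$\langle\mathbf c,\boldsymbol\xi\rangle=\sum_{j\ne l}C_{jl}v_jv_l,\qquad E\langle\mathbf c,\boldsymbol\xi\rangle^2=2\sum_{j\ne l}C_{jl}^2\le2\|\mathbf c\|^2 .$$

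By (i), the sums $S_k=\sum_{i\le k}d_i\xi_i$ satisfy the hypothesis of (ii) with $\alpha_i=18d_i^2$. A probability is at most its square root, so (2.1) holds with $18K^{1/2}$ in place of $2$. That was the only use of independence in Lemma 2.1. Both facts in Remark 4.1 therefore hold, with a different constant in the lemma. The value $\mathrm{RGCV}(0)$ may now be infinite; in that case $h=0$ is not selected, and (3.3) is used only where $G$ is finite. The rest of the proof is unchanged.
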